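# VC Dimension Meets Aliasing: Learnability Beyond the Support of Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja et al. (2021) showed that an information bottleneck can make a linear classifier, trained on infinite data, generalize to values of the spurious features that never occur in training. Is this special to linear classifiers? Does it survive finite samples? We answer both questions for every hypothesis class closed under affine changes of the input, including all fully connected networks. The features are mixed by an unknown linear map, and we assume no margin and no regularity of the labelling function. When the spurious noise is smooth, a class can be learned out of distribution (OOD) if and only if its VC dimension is finite. For arbitrary noise, one more condition is necessary and sufficient: a new parameter, the *aliasing number*, must also be finite. With independent smooth noise, polynomially many samples suffice. Without smoothness, ReLU networks of width $U$ and depth $L$ need $U^{\Theta(L)}$ samples. All the positive results come from one learner, which combines an invariance penalty with a bottleneck built by repeated resampling. It never identifies the spurious features.

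## 1 Introduction

A classifier that has seen animals on a few backgrounds should also work on new ones. Invariance across environments (Arjovsky et al., 2019) cannot guarantee this, since two predictors may agree on all the training data and disagree elsewhere. Ahuja et al. (2021) isolated this failure and showed that an information bottleneck can repair it. Their positive result concerns linear classifiers with a margin, a linear spurious mechanism, and exact knowledge of the training distributions.

For in-distribution learning, the VC dimension tells us exactly which tasks are learnable. To our knowledge, there is no such statement for generalization beyond the spurious support. Later guarantees keep linear classifiers (Deng and Jia, 2022), assume Gaussian inputs (Mousavi-Hosseini et al., 2023; Tsikouras et al., 2025), or restrict the shift to be small or sparse (Kong et al., 2024). Results for general VC classes give the learner the perturbations, or access to an attacker (Montasser et al., 2019, 2021; Hanneke and Shaeiri, 2026).

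**Our contributions.** We characterize the learnable classes when the perturbations must be inferred from the training data (Table 1). The characterization reveals an obstruction, aliasing, that in-distribution learning does not have and that makes depth exponentially costly. We also prove a reduction. If a method recovers the invariant labelling function on the training inputs, and the objects share some backgrounds, then it can be extended beyond those inputs.

| Spurious noise | OOD learnable if and only if [Thm 1] | Sufficient samples [Thm 3] | Necessary samples [Thm 2] |
|---|---|---|---|
| Smooth | $\mathsf{VC}<\infty$ | $\mathrm{poly}(d,\mathsf{VC},r,1/\epsilon)$ | $\Omega(\mathsf{VC})$ |
| Arbitrary | $\mathsf{VC}<\infty$ and $\mathsf{Al}<\infty$ | $\mathrm{poly}(d,\mathsf{VC},\mathsf{Cr},r,1/\epsilon)$, or $(dr(1+\mathsf{Al})/\epsilon)^{O(\mathsf{VC})}$ | $\Omega(\mathsf{VC}+\mathsf{Al}^2)$ |

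Table 1: Summary of results. Here $r$ bounds the shift, $\mathsf{Al}$ is the aliasing number, and $\mathsf{Cr}$ counts label changes along a line. Sample sizes are for Assumption 2(a). Under Assumption 2(b) the same classes are learnable, but the cost can be exponential in $r$.

## 2 OOD generalization and the bottleneck: background & failures

**Background.** Each environment $e$ has a distribution $\mathbb P^e$ on $\mathbb R^d\times\{0,1\}$, with $d\ge2$. The learner receives $n$ independent examples from each environment in a finite set $\mathcal E_{tr}\subset\mathcal E_{all}$. It returns a predictor $G:\mathbb R^d\to[0,1]$, read as the probability of predicting $1$. The risk is $R^e(G)=\mathbb E|G(X^e)-Y^e|$, and the goal is to minimize $\sup_{e\in\mathcal E_{all}}R^e(G)$.

In the model of Ahuja et al. (2021), $X=S(Z_{\sf inv},Z_{\sf spu})$ for an unknown invertible matrix $S$, and $Y$ is a noisy halfspace in $Z_{\sf inv}$. The invariant features are *fully informative* if $Y\perp X\mid Z_{\sf inv}$, and *partially informative* otherwise. Their Theorem 4 assumes that in training $Z_{\sf spu}=AZ_{\sf inv}+\text{independent noise}$, and selects an accurate linear score of least entropy. The idea is that weight on the noise adds entropy without improving accuracy.

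**Understanding the failures.** Two obstacles appear for general classes. First, a network can be changed outside the training support without changing its outputs inside it. No penalty on the training distribution of the outputs can see this change.

Second, one cannot simply estimate the spurious directions and project them out. They need not be identifiable, and an estimate from finite data is inexact. Without a margin, an arbitrarily small error can change the labels. The learner must instead be robust to all the directions that remain plausible, at the resolution its own classifier requires.

## 3 OOD generalization theory for general classification tasks

**A two-dimensional example.** Put class $0$ on the grid points $j/K$ and class $1$ on the midpoints $(j+\frac12)/K$, for $j=1,\dots,K$. Add an independent background $w\in\{0,1\}$, which moves the input by $w\cdot(0,1)$ in one problem and by $w\cdot(1/K,1)$ in another. A shift by one grid step preserves the labels, so the two training distributions differ only at the ends of the grid. At $w=\frac12$, the two problems give opposite labels to nearly all test inputs. Small networks express this task with exponentially large $K$.

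We now define the general model. Throughout, $\mathcal H$ is a nonempty class of Borel functions $\mathbb R^d\to\{0,1\}$ such that $h\circ A\in\mathcal H$ for every $h\in\mathcal H$ and every affine $A:\mathbb R^d\to\mathbb R^d$. Halfspaces, polynomial thresholds, oblique decision trees and fully connected networks have this property. One parameter $r\ge2$ bounds all scales.

**Assumption 1. Classification model with linear mixing.** There is an unknown decomposition $\mathbb R^d=V_{\sf inv}\oplus V_{\sf spu}$. The projection $Q^*$ onto $V_{\sf spu}$ along $V_{\sf inv}$ has operator norm at most $r$. In each environment,
$$X^e=Z^e+W^e,\qquad Z^e\in V_{\sf inv},\quad W^e\in V_{\sf spu},\quad \|Z^e\|,\|W^e\|\le r,$$
and $(Z^e,Y^e)$ has a fixed, arbitrary law $\mu$. The set $\mathcal E_{all}$ contains all such environments, with any conditional law of $W^e$ given $(Z^e,Y^e)$.

In the notation of Section 2, $Z=S(Z_{\sf inv},AZ_{\sf inv})$ and $W=S(0,Z_{\sf spu}-AZ_{\sf inv})$. Define
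$$R^*=\inf_{h\in\mathcal H}\ \Pr_\mu\big(h(Z)\ne Y\big).$$
This is the min-max risk over $\mathcal H$, because $h\circ(I-Q^*)\in\mathcal H$ and $W=0$ is an environment.

**Definition 1. Resampler.** A *resampler* is a pair $(Q,\nu)$. Here $Q$ is a linear projection, not necessarily orthogonal, with $\|Q\|\le r$. The law $\nu$ is supported on $\mathrm{range}(Q)$, and $\xi\sim\nu$ satisfies
$$\|\xi\|\le r,\qquad \mathrm{Var}(u\cdot\xi)\ge\|u\|^2/r^2\quad\text{for all }u\in\mathrm{range}(Q).$$
It acts by the random affine map $\pi_\xi(x)=(I-Q)x+\xi$. It is *smooth* if $\mathrm{TV}(\xi,\xi+v)\le r\|v\|$ for all $v\in\mathrm{range}(Q)$, where $\mathrm{TV}$ is the total variation distance between laws.

A compactly supported density of bounded variation gives a smooth resampler for large enough $r$. Discrete backgrounds, and backgrounds on a curved manifold, do not.

**Assumption 2. Training environments.** There are a resampler $(Q^*,\nu^*)$ and real weights with $\sum_ea_e=1$ and $\sum_e|a_e|\le r$, such that $\mathbb P^\circ=\sum_{e\in\mathcal E_{tr}}a_e\mathbb P^e$ is a probability distribution under which one of the following holds.

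- **(a) Independent noise.** $W\sim\nu^*$ is independent of $(Z,Y)$. In this case we may take $\rho=1$ below.
- **(b) Shared backgrounds.** $Y\perp W\mid Z$, and $\mathbb P^\circ(W\in\cdot\mid Z)\ge\rho\,\nu^*$ almost surely, where $\rho\in(0,1]$. Also, $\mathcal H$ contains a Bayes classifier for $\mu$.

One environment with the linear spurious mechanism of Section 2 satisfies (a). Negative weights let the spurious features leak the label in every training environment. For example, if a color bit disagrees with the label with probabilities $0.1$ and $0.2$, the weights $(-3,4)$ make it independent. Condition (b) also allows nonlinear dependence that no reweighting removes. It covers the binary example in Appendix A.9 of Ahuja et al. (2021), which needs both invariance and a bottleneck.

An *$(r,\rho)$-problem* is one that satisfies Assumptions 1 and 2. It has *smooth noise* if $(Q^*,\nu^*)$ is smooth. The *sample complexity* is the least $n\ge1$ for which some learner, on every such problem, achieves
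$$\sup_{e\in\mathcal E_{all}}R^e(G)\le R^*+\epsilon\qquad\text{with probability at least }1-\delta. \tag{1}$$
We call $\mathcal H$ *OOD learnable* if this is finite for all $r,\rho,\epsilon,\delta$ and $|\mathcal E_{tr}|$.

**Definition 2. Aliasing number.** $\mathsf{Al}(\mathcal H)$ is the supremum of the $K\ge0$ for which there are $h\in\mathcal H$, $x,b\in\mathbb R^d$, $u\in(0,1)$ and $y\in\{0,1\}$ with
$$h(x+jb)=y,\qquad h\big(x+(j+u)b\big)=1-y,\qquad j=1,\dots,K.$$
The *crossing number* $\mathsf{Cr}(\mathcal H)$ is the supremum of the number of label changes of any $h\in\mathcal H$ along any line. Clearly $\mathsf{Al}\le\mathsf{Cr}$.

**Theorem 1. Characterization of OOD learnability.**

- **Smooth noise.** $\mathcal H$ is OOD learnable if and only if $\mathsf{VC}(\mathcal H)<\infty$.
- **Arbitrary noise.** $\mathcal H$ is OOD learnable if and only if $\mathsf{VC}(\mathcal H)<\infty$ and $\mathsf{Al}(\mathcal H)<\infty$. The first condition does not imply the second.

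**Significance of Theorem 1.** With smooth noise, every PAC learnable class can be learned beyond the spurious support. Linear labels and margins play no role. With arbitrary noise, the two-dimensional example above is the only further obstruction, in every dimension. All proofs are in the Appendix.

**Theorem 2. Lower bounds.** Let $\epsilon=\delta=1/8$. The following bounds hold even with one training environment and $R^*=0$.

1. With smooth noise, $r=2$ and $\rho=1$, the sample complexity is at least $\mathsf{VC}(\mathcal H)/2$.
2. With arbitrary noise, $r=2$ and $\rho=1$, it is at least $\mathsf{Al}(\mathcal H)^2/40$.
3. If $\mathcal H$ contains the halfspaces, then with smooth noise, $r\ge32$ and $\rho<1$, it is at least $\frac12\rho^{-r/16}$.

**Significance of Theorem 2.** The test background in part 2 lies between the two training backgrounds, so even interpolation is hard. Part 3 shows that shared backgrounds alone support an extrapolation radius that grows only logarithmically with $n$.

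## 4 Invariance meets a resampling bottleneck

**Why resampling?** A good classifier does not get worse when the spurious features are replaced by fresh noise. This property can be tested on the sample. Many resamplers will pass the test, and we cannot tell which is the true one. However, their effects on the risk are controlled under composition, so we can apply a spanning set of them many times.

**Why does this reach beyond the support?** The composition injects a long random walk into the representation. A class of finite VC dimension cannot detect one extra step of this walk, even if the step is multiplied by a large integer. We may therefore add such amplified steps at little cost. Whatever remains of a spurious shift after the composition is comparable to an ordinary step, so the amplified steps hide it.

**Why invariance?** If the spurious features leak the label, resampling them increases the training risk. An invariance penalty cancels the benefit of this leakage.

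### 4.1 Proposed approach

For $h\in\mathcal H$ and affine $A$, define the loss
$$f_{h,A}(x,y)=\mathbf 1[h(Ax)\ne y]+\mathbf 1[\|Ax\|>2r].$$
Let $\mathcal F$ be the class of these losses, and write $f_{h,A}\circ\pi$ for $f_{h,A\circ\pi}$. We use the risk extrapolation objective of Krueger et al. (2021):
$$J(f)=\max\Big\{\sum_{e\in\mathcal E_{tr}}a_e\,\mathbb E_{\mathbb P^e}f\ :\ \sum_ea_e=1,\ \sum_e|a_e|\le r\Big\}.$$
It equals the largest training loss plus $(r-1)/2$ times the gap between the largest and smallest. Let $\hat J$ be its empirical version, and let $\hat J^*=\inf_{\mathcal F}\hat J$. The parameters $\alpha,T,m,K$ are set in Section A.1.

1. **Fit.** Choose $h_0\in\mathcal H$ minimizing $\hat J(f_{h,I})$.
2. **Test.** Call a resampler *admissible* if
$$\mathbb E_\xi\,\hat J(f\circ\pi_\xi)-\hat J^*\le\big(\hat J(f)-\hat J^*+4\alpha\big)/\rho\qquad\text{for all }f\in\mathcal F. \tag{2}$$
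In the smooth setting, consider only smooth resamplers.
3. **Select.** Consider all unit vectors in the ranges of admissible resamplers. Among them choose a basis $g_1,\dots,g_{d'}$ of their span whose volume is at least half the supremum. Let $(Q_k,\nu_k)$ be admissible with $g_k\in\mathrm{range}(Q_k)$. Pad the list to length $d$ with the admissible resampler $(0,\delta_0)$, and extend it periodically.
4. **Encode.** Draw independent $\xi_t\sim\nu_t$. With $M_0=I$ and $M_t=(I-Q_1)\cdots(I-Q_t)$, put
$$\Lambda(x)=\pi_{\xi_1}\circ\cdots\circ\pi_{\xi_T}(x)=M_Tx+\sum_{t=1}^TM_{t-1}\xi_t.$$
A *kick* is a random vector $b=M_{\tau-1}(\zeta-\zeta')$, where $\tau$ is uniform on $\{1,\dots,T\}$ and $\zeta,\zeta'$ are fresh independent draws from $\nu_\tau$. Take independent kicks $b_1,\dots,b_m$ and independent multipliers $\kappa_i$ uniform on $\{K+1,\dots,2K\}$. The representation is
$$\Phi(x)=\Lambda(x)+\sum_{i=1}^m\kappa_ib_i.$$
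5. **Predict.** Return $G(x)=\mathbb E\,h_0(\Phi(x))$.

This bottleneck is a stochastic encoder that discards what the risk does not need. It does not estimate an entropy.

**Theorem 3. Guarantee for the resampling bottleneck.** Let $D=\max\{1,\mathsf{VC}(\mathcal H)\}<\infty$ and $\epsilon,\delta\in(0,\frac12)$. For an absolute constant $C$, the learner satisfies (1) on every $(r,\rho)$-problem once
$$n\ge C\,r^{10}\,T^2\rho^{-2T}\,\frac{D+d^2+\log(|\mathcal E_{tr}|/\delta)}{\epsilon^2},$$
where $T$ is bounded as follows.

- **Smooth noise.** $T\le(dDr/\epsilon)^C$. On the same event, $\mathrm{TV}(\Phi(x+v),\Phi(x))\le\epsilon$ for all $x\in\mathbb R^d$ and all $v\in V_{\sf spu}$ with $\|v\|\le r$.
- **Arbitrary noise, $\mathsf{Al}<\infty$.** $T\le\big(dDr(1+\mathsf{Cr})/\epsilon\big)^C$ and $T\le\big(dr(1+\mathsf{Al})/\epsilon\big)^{CD}$.

**Corollary 1. The cost of depth.** Let $\mathcal H$ consist of the thresholded ReLU networks with $L$ hidden layers of width $U\ge2$. Take one environment, $\rho=1$ and $\delta=1/8$. With smooth noise, $\mathrm{poly}(d,U,L,r,1/\epsilon)$ samples suffice. With arbitrary noise, fixed $d$, $r=2$ and $\epsilon=1/8$, the sample complexity lies between $U^{2L}/160$ and $U^{O(L)}$.

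**Significance of Theorem 3 and remarks.** For $\rho=1$ there is a dichotomy: a fixed class is either not OOD learnable, or learnable with polynomially many samples in $r$ and $1/\epsilon$. The bounds involve no weight norm, Lipschitz constant or margin. Letting $r\to\infty$ and $\rho,\epsilon,\delta\to0$ slowly with $n$ removes the need to know these parameters. The risk is then asymptotically at most $R^*$ in every fixed test environment, even one with unbounded $W$.

The next result replaces our invariance penalty by any method, and lets the law of the invariant features vary.

**Assumption 3. General training environments.** In each environment $X^e=Z^e+W^e$, with the subspaces and bounds of Assumption 1. The label is $Y^e=h^*(Z^e)\oplus N^e$, where $h^*\in\mathcal H$ and $N^e\sim\mathsf{Bernoulli}(q)$ is independent of $Z^e$. The law of $Z^e$ may vary, and $W^e$ may depend on $(Z^e,N^e)$. The uniform mixture $\bar{\mathbb P}$ of the training environments satisfies $\bar{\mathbb P}(W\in\cdot\mid Z)\ge\rho\nu^*$ for a resampler $(Q^*,\nu^*)$. The test environments are all those in which the law of $Z$ is at most $r$ times its law under $\bar{\mathbb P}$.

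**Theorem 4. Invariance only has to work on the training support.** Fix $r$, $\rho$, $|\mathcal E_{tr}|$ and $q<\frac12$, and let $\mathcal M$ be any family of problems satisfying Assumption 3. Suppose $\mathsf{VC}(\mathcal H)<\infty$, and either the noise is smooth or $\mathsf{Al}(\mathcal H)<\infty$. Then each of the following goals is achievable for all $\epsilon,\delta>0$, with probability $1-\delta$ and a sample size uniform over $\mathcal M$, if and only if the other is.

1. Return a classifier $\hat h$ with $\bar{\mathbb P}\big(\hat h(X)\ne h^*(Z)\big)\le\epsilon$.
2. Return a predictor with risk at most $q+\epsilon$ in every test environment.

## 5 Extensions, limitations, and future work

**Nonlinear mixing.** The laws of $Z$ and $W$ may be singular. Our results therefore cover $X=\varphi(Z_{\sf inv})+\psi(Z_{\sf spu})$ for unknown nonlinear $\varphi,\psi$ with values in complementary subspaces, whenever Assumption 2 holds. Some restriction on the mixing is necessary. Let $z=\pm1$ be the class, and let $w$ be uniform on $[0,1]$. The mixings $(z,w)$ and $(z+\max\{w-1,0\},w)$ produce the same training data, but they assign opposite classes to the point $(1,3)$.

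**Computation and rates.** The results are statistical. We give no efficient implementation of steps 1–3, and our polynomials have large degrees. The upper and lower exponents for $\rho<1$ do not match. We also bound the size of the shift and the density ratio of the invariant features, which the infinite-data theorem of Ahuja et al. (2021) does not need to do.

## 6 Conclusion

Under unknown linear mixing, generalization beyond the spurious support is governed by the VC dimension and the aliasing number. Smooth spurious noise makes the second irrelevant. Whenever a class is learnable in this model, an invariance penalty followed by a resampling bottleneck learns it.

## A Appendix

**Organization.** Section A.1 fixes notation and parameters. Sections A.2–A.5 prove Theorem 3. Section A.6 proves Theorem 2, Section A.7 proves Theorem 1 and Corollary 1, and Section A.8 proves Theorem 4. Section A.9 discusses related works.

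### A.1 Notation, standard facts and parameters

As usual in learning theory, suprema over $\mathcal H$ and learning rules are taken to be measurable. We use three facts about a class of binary functions of VC dimension at most $D$, with $D\ge1$. The constant $C_1$ is absolute.

- **F1** (Devroye and Lugosi, 2001). For any $n$ points and independent uniform signs $\sigma_i$, $\mathbb E\sup_h|\frac1n\sum_i\sigma_ih(x_i)|\le C_1\sqrt{D/n}$. With probability $1-\delta$, all empirical means over $n$ i.i.d. points are within $C_1\sqrt{(D+\log(1/\delta))/n}$ of their expectations.
- **F2** (Blumer et al., 1989). For $p,\eta\le\frac12$, with probability $1-\eta$, a sample of at least $C_1(D\ln\frac1p+\ln\frac1\eta)/p$ i.i.d. points meets every set of the class that has probability at least $p$.
- **F3** (Haussler, 1995). For any probability measure and $\theta\in(0,1]$, the class has an $L^1$ cover of radius $\theta$ and size at most $e(D+1)(2e/\theta)^D$.

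Set $\eta=\epsilon/8$, $\Delta=4d^3$ and $B=48d^5r^3$. Define
$$\mathsf a(K)=\sup_{h\in\mathcal H,\ x,b\in\mathbb R^d,\ u\in(0,1)}\ \frac1K\,\#\big\{1\le j\le K:\ h(x+jb)\ne h(x+(j+u)b)\big\}.$$
Let $K$ be the least integer with $K\ge2r^2B/\eta$ that, in the case of arbitrary noise, also satisfies $\mathsf a(K)\le\eta/d$. Lemma 8 shows that it exists.

For $T=Nd$, put
$$\Gamma=5Tr^3,\qquad p=\frac1{128\,d^7r^4\ln\Gamma},\qquad\gamma=2C_1\sqrt{D/T}.$$
Let $m$ be the sample size in F2 for the sets $\{b:|u\cdot b|\ge\theta\}$, which have VC dimension $O(d)$. Choose the least positive integer $N$ such that
$$N\ge\Delta\ln\Gamma,\qquad 4mK\gamma\le\eta. \tag{3}$$
Since $m$ depends only polylogarithmically on $T$, we have $T\le(dDrK/\epsilon)^{O(1)}$. Finally, set
$$\alpha=\frac{\eta\rho^T}{64Tr^4},\qquad\beta=8T\alpha\rho^{-T}=\frac{\eta}{8r^4}.$$

The sets $\{x:\|Ax\|>2r\}$ are quadratic thresholds, of VC dimension $O(d^2)$. Apply F1 to both terms of the loss in each training environment, with accuracy $\alpha/(2r)$. For $n$ as in Theorem 3, with probability at least $1-\delta$,
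$$\sup_{f\in\mathcal F}|\hat J(f)-J(f)|\le\alpha. \tag{4}$$
In Sections A.2–A.5 we fix a sample satisfying (4), and use no other property of it. We write $R^\circ$ for risk under $\mathbb P^\circ$.

### A.2 Resampling preserves the risk

**Lemma 1.** We have $R^\circ(h)\ge R^*$ for all $h\in\mathcal H$, and $\inf_{\mathcal F}J=\inf_hJ(f_{h,I})=R^*$. The true resampler satisfies
$$\mathbb E_\xi J(f\circ\pi_\xi)-R^*\le\big(J(f)-R^*\big)/\rho\qquad\text{for all }f\in\mathcal F.$$

**Proof of Lemma 1.** Under Assumption 2(a), $R^\circ(h)$ is the average over $\xi\sim\nu^*$ of the $\mu$-risk of $h(\cdot+\xi)\in\mathcal H$. Under 2(b), $R^*$ is the Bayes risk of $\mathbb P^\circ$. In both cases $R^\circ(h)\ge R^*$, so $J(f)\ge\mathbb E_{\mathbb P^\circ}f\ge R^*$.

Since $\|X^e\|\le2r$, the loss $f_{h\circ(I-Q^*),I}$ has expectation $\Pr_\mu(h(Z)\ne Y)$ in every environment. This gives the two infima.

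For the true resampler, $\pi_\xi(X^e)=Z^e+\xi$. Thus $f\circ\pi_\xi$ has the same expectation in all environments, and
$$\mathbb E_\xi J(f\circ\pi_\xi)=\mathbb E_{\mu\otimes\nu^*}f(Z+\xi,Y).$$
Under 2(a), this equals $\mathbb E_{\mathbb P^\circ}f\le J(f)$.

Under 2(b), let $h^*$ be the Bayes classifier and $f=f_{h,A}$. Put
$$\varphi(z,w)=\big|2\Pr(Y=1\mid Z=z)-1\big|\;\mathbf 1[h(A(z+w))\ne h^*(z)]+\mathbf 1[\|A(z+w)\|>2r].$$
Under both $\mathbb P^\circ$ and $\mu\otimes\nu^*$ we have $Y\perp W\mid Z$, and hence $\mathbb Ef-R^*=\mathbb E\varphi$. The law of $(Z,W)$ under $\mathbb P^\circ$ is at least $\rho$ times its law under $\mu\otimes\nu^*$. As $\varphi\ge0$, the claim follows. ∎

**Lemma 2.** The true resampler is admissible. For $(X,Y)\sim\mathbb P^\circ$ independent of $\Lambda$,
$$\Pr\big(h_0(\Lambda(X))\ne Y\big)\le R^*+\beta,\qquad\Pr\big(\|\Lambda(X)\|>2r\big)\le\beta.$$

**Proof of Lemma 2.** By (4) and Lemma 1, $|\hat J^*-R^*|\le\alpha$. For the true resampler, the left side of (2) is therefore at most $(\hat J(f)-\hat J^*+2\alpha)/\rho+2\alpha$. This proves admissibility.

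Let $f_0=f_{h_0,I}$, $f_t=f_{t-1}\circ\pi_{\xi_t}$ and $x_t=\mathbb E\hat J(f_t)-\hat J^*$. Then $x_0\le2\alpha$. Applying (2) conditionally on $\xi_1,\dots,\xi_{t-1}$ gives $x_t\le(x_{t-1}+4\alpha)/\rho$. Hence
$$\mathbb EJ(f_T)-R^*\le x_T+2\alpha\le(4T+4)\alpha\rho^{-T}\le\beta.$$
Since $J(f)\ge\mathbb E_{\mathbb P^\circ}f$, the two probabilities in the statement sum to at most $R^*+\beta$. The first is at least $R^*$ by Lemma 1, and the second is nonnegative. ∎

### A.3 Amplified kicks do not change the predictions

**Lemma 3.** For every $x\in\mathbb R^d$, $|G(x)-\mathbb E\,h_0(\Lambda(x))|\le\eta$.

**Proof of Lemma 3.** Let $S=\sum_tM_{t-1}\xi_t$, and fix $y\in\mathbb R^d$. Let $(\xi'_t)$ be an independent copy of $(\xi_t)$, and put $s_t=M_{t-1}(\xi'_t-\xi_t)$. Let $(\tilde s_t)$ be a copy of $(s_t)$ independent of everything else. For $j\in\mathbb Z$, define
$$u_j=\frac1T\sum_t\mathbb E\,h_0(y+S+js_t),\qquad\tilde u_j=\frac1T\sum_t\mathbb E\,h_0(y+S+j\tilde s_t).$$
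Note that $\tilde u_j=\mathbb E\,h_0(y+S+jb)$ for an independent kick $b$.

Each sequence has a reflection symmetry. The law of $\tilde s_t$ is symmetric, so $\tilde u_j=\tilde u_{-j}$. Exchanging $\xi_t$ and $\xi_t'$ sends $(S,s_t)$ to $(S+s_t,-s_t)$, so $u_j=u_{1-j}$.

The two sequences are also close. Taking a supremum over the value of $y+S$ gives
$$|u_j-\tilde u_j|\le\mathbb E\sup_{c\in\mathbb R^d}\Big|\frac1T\sum_t\big(h_0(c+js_t)-h_0(c+j\tilde s_t)\big)\Big|\le\gamma.$$
For the last inequality, the pairs $(s_t,\tilde s_t)$ are independent across $t$ and each pair is exchangeable. We may therefore insert random signs and apply F1 to the translates of $h_0$, which lie in $\mathcal H$.

Combining the two reflections gives
$$|\tilde u_j-\tilde u_{j-1}|=|\tilde u_j-\tilde u_{1-j}|\le|\tilde u_j-u_j|+|u_{1-j}-\tilde u_{1-j}|\le2\gamma.$$
So $|\tilde u_j-\tilde u_0|\le4K\gamma$ for $0\le j\le2K$, uniformly in $y$.

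Now remove the terms $\kappa_ib_i$ from $\Phi(x)$ one at a time. At each removal, condition on $\kappa_i$ and on the other amplified kicks, and absorb those kicks and $M_Tx$ into $y$. The total change is at most $4mK\gamma\le\eta$ by (3). ∎

### A.4 Amplified kicks hide every spurious shift

For any resampler $(Q,\nu)$, any $w\in\mathrm{range}(Q)$ and independent $\zeta,\zeta'\sim\nu$,
$$\Pr\big(|w\cdot(\zeta-\zeta')|\ge\|w\|/r\big)\ge\frac1{4r^4}. \tag{5}$$
Indeed, $(w\cdot(\zeta-\zeta'))^2$ has mean at least $2\|w\|^2/r^2$ and is at most $4r^2\|w\|^2$.

A product of oblique projections can grow exponentially. The second term of our loss prevents this.

**Lemma 4.** $\|M_T\|\le\Gamma$.

**Proof of Lemma 4.** Replace $\xi_t$ by an independent copy $\xi_t'$. By Lemma 2, both versions of $\Lambda(X)$ have norm at most $2r$ with probability at least $1-2\beta>1-1/(4r^4)$. On that event, $\|M_{t-1}(\xi_t-\xi'_t)\|\le4r$.

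For a unit vector $u$, let $w$ be the orthogonal projection of $M_{t-1}^{\mathsf T}u$ onto $\mathrm{range}(Q_t)$. The event above must intersect the event in (5), so $\|w\|\le4r^2$. Hence $\|M_{t-1}Q_t\|\le4r^3$. The claim follows from $M_T=I-\sum_tM_{t-1}Q_t$. ∎

The next lemma says that the last term of a linear recurrence without fast-growing modes is controlled by many earlier terms. Its bound is relative, which is why we need no margin.

**Lemma 5.** Let $\Pi$ be a real $d\times d$ matrix with $\|\Pi^N\|\le\Gamma$, where $\Gamma\ge e$ and $N\ge\Delta\ln\Gamma$. For all $u,v\in\mathbb R^d$, at least $N/(2\Delta^2\ln\Gamma)$ indices $i\in\{0,\dots,N-1\}$ satisfy
$$|u\cdot\Pi^iv|\ge|u\cdot\Pi^Nv|/(6\Delta).$$

**Proof of Lemma 5.** Let $c=1-\frac1{2d}$ and $\ell=4d^2$, and define
$$\phi(z)=(1-z)\sum_{i<\ell}(cz)^i=\frac{(1-z)(1-(cz)^\ell)}{1-cz}.$$
On the unit circle, $|1-cz|^2=(1-c)^2+c|1-z|^2$, which gives $|1-z|/|1-cz|\le2/(1+c)$. By the maximum principle, on the unit disc
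$$|\phi(z)|\le\Big(1-\frac1{4d}\Big)^{-1}(1+e^{-2d})\le2^{1/d}.$$

Fix an integer $1\le s\le N/(\Delta\ln\Gamma)$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Pi^s$, listed with multiplicity, have modulus at most $\Gamma^{s/N}\le e^{1/\Delta}$. Write
$$\prod_{j=1}^d\phi(\lambda_jz)=\sum_{l=0}^\Delta\psi_lz^l,\qquad\psi_0=1.$$
This polynomial is bounded by $2$ on $|z|\le e^{-1/\Delta}$. Cauchy's estimate gives $|\psi_l|\le2e<6$.

The reversed polynomial $\sum_l\psi_lz^{\Delta-l}$ is divisible by $\prod_j(z-\lambda_j)$, so it annihilates $\Pi^s$ by the Cayley–Hamilton theorem. Since $s\Delta\le N$, multiplying by $\Pi^{N-s\Delta}$ yields
$$\Pi^N=-\sum_{l=1}^\Delta\psi_l\,\Pi^{N-sl}.$$
Thus some index $i=N-sl$ with $1\le l\le\Delta$ satisfies the claim. There are at least $N/(2\Delta\ln\Gamma)$ choices of $s$, and each index arises from at most $\Delta$ of them. ∎

**Lemma 6.** Fix $v\in V_{\sf spu}$ with $\|v\|\le r$. With probability at least $1-\eta$ over the kicks,
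$$M_Tv=\sum_{i=1}^mc_ib_i,\qquad\sum_i|c_i|\le B,$$
for some real $c_i$, at most $d$ of which are nonzero.

**Proof of Lemma 6.** The true resampler is admissible by Lemma 2. By the choice of basis in step 3 and Cramer's rule, $v=\sum_{k\le d'}\theta_kg_k$ with $|\theta_k|\le2r$. Put
$$v_l=Q_l\sum_{k\ge l}\theta_kg_k\in\mathrm{range}(Q_l),\qquad\text{so that}\quad\|v_l\|\le2dr^2.$$
Since $\sum_{l\le k}M_{l-1}Q_l=I-M_k$ and $M_kg_k=0$, we have $v=\sum_{l\le d}M_{l-1}v_l$.

Let $\Pi=M_d$ and $y=M_Tv=\Pi^Nv$. Fix $u\in\mathbb R^d$. Some $l$ satisfies $|u\cdot\Pi^NM_{l-1}v_l|\ge|u\cdot y|/d$. For $t=id+l$ we have $Q_t=Q_l$ and $M_{t-1}=\Pi^iM_{l-1}$. By Lemmas 4 and 5, at least $N/(2\Delta^2\ln\Gamma)$ such times $t\le T$ satisfy
$$|u\cdot M_{t-1}v_l|\ge\frac{|u\cdot y|}{6\Delta d}.$$
At these times, the orthogonal projection of $M_{t-1}^{\mathsf T}u$ onto $\mathrm{range}(Q_t)$ has norm at least $|u\cdot y|/(48d^5r^2)$. By (5), a kick $b$ satisfies
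$$\Pr\big(|u\cdot b|\ge|u\cdot y|/B\big)\ge\frac1{2d\Delta^2\ln\Gamma}\cdot\frac1{4r^4}=p.$$

By F2, with probability at least $1-\eta$ we have $\max_i|u\cdot b_i|\ge|u\cdot y|/B$ for all $u$ simultaneously. By the separation theorem, $y/B\in\mathrm{conv}\{\pm b_i\}$. If $y\ne0$, scale $y/B$ up to the relative boundary of this polytope. It then lies on a face of dimension at most $d-1$, so by Carathéodory's theorem $d$ vertices suffice. ∎

**Lemma 7.** For all $x\in\mathbb R^d$ and $v\in V_{\sf spu}$ with $\|v\|\le r$, we have $|G(x+v)-G(x)|\le3\eta$. With smooth noise, $\mathrm{TV}(\Phi(x+v),\Phi(x))\le2\eta$.

**Proof of Lemma 7.** We have $\Phi(x+v)=\Phi(x)+y$, where $y=M_Tv$.

*Smooth noise.* Write $b_i=M_{\tau_i-1}(\zeta_i-\zeta_i')$. Consider the event that
$$y=\sum_iM_{\tau_i-1}w_i\quad\text{for some }w_i\in\mathrm{range}(Q_{\tau_i})\text{ with }\sum_i\|w_i\|\le2rB.$$
It depends only on $(\tau_i)$. It has probability at least $1-\eta$, since on the event of Lemma 6 we can take $w_i=c_i(\zeta_i-\zeta'_i)$.

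On this event, choose the $w_i$ as a function of $(\tau_i)$ alone, and condition on all the randomness except $(\zeta_i)$. Adding $y$ then amounts to translating each of the independent vectors $\zeta_i$ by $w_i/\kappa_i$. By smoothness, this changes their joint law by at most $r\sum_i\|w_i\|/K\le2r^2B/K\le\eta$ in total variation. Adding the probability of the complement gives $2\eta$.

*Arbitrary noise.* Condition on $\Lambda$ and on kicks in the event of Lemma 6. Add the nonzero terms $c_ib_i$ one at a time, each time averaging over $\kappa_i$ with the other multipliers fixed. Shifting $\kappa_i$ by the integer $\lfloor c_i\rfloor$ changes its law by at most $(|c_i|+1)/K$ in total variation. Shifting it further by the fractional part of $c_i$ changes the average of $h_0$ by at most $\mathsf a(K)$. Therefore
$$|G(x+v)-G(x)|\le\eta+\frac{B+d}K+d\,\mathsf a(K)\le3\eta.\qquad∎$$

### A.5 Proof of Theorem 3: guarantee for the resampling bottleneck

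**Lemma 8.** We have $\mathsf a(K)\le\mathsf{Cr}/K$. If $A=\mathsf{Al}(\mathcal H)<\infty$, then for every $\theta\in(0,1]$,
$$\mathsf a(K)\le4A\theta+\frac{(A+1)F}{K},\qquad F=\big\lfloor e(D+1)(2e/\theta)^D\big\rfloor.$$

**Proof of Lemma 8.** The first bound holds because the intervals $[j,j+u]$ are disjoint.

For the second, fix $h,x,u$ and $b\ne0$. For $j\in\mathbb Z$, let
$$\chi(j)=\big(h(x+jb),\ h(x+(j+u)b)\big).$$
Apply F3 to the uniform measure on the $2K$ points that appear in $\chi(1),\dots,\chi(K)$. Among the translates $h(\cdot+tb)$ with $t=0,\dots,F$, two are within distance $2\theta$. Call their indices $t$ and $t+s$, with $1\le s\le F$. Then $\chi(i)\ne\chi(i+s)$ for at most $4\theta K$ values $i\in\{t+1,\dots,t+K\}$.

It follows that all but at most $4A\theta K$ of the integers $j$ with $F<j\le K-AF$ satisfy
$$\chi(j)=\chi(j+s)=\dots=\chi(j+As).$$
For such $j$, the two entries of $\chi(j)$ agree. Otherwise we would have the pattern of Definition 2 with length $A+1$, step $sb$ and offset $u/s$. At most $(A+1)F$ other values of $j$ remain. ∎

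**Proof of Theorem 3.** Assume (4). Lemmas 2 and 3 give $R^\circ(G)\le R^*+2\eta$. Apply Lemma 7 once in a test environment $e$ and once under $\mathbb P^\circ$. Since $(Z,Y)\sim\mu$ in both,
$$R^e(G)\le\mathbb E_\mu|G(Z)-Y|+3\eta\le R^\circ(G)+6\eta\le R^*+\epsilon.$$
Lemma 7 also gives the total variation statement.

It remains to bound $T\le(dDrK/\epsilon)^{O(1)}$. With smooth noise, $K=\lceil2r^2B/\eta\rceil$. With arbitrary noise, Lemma 8 gives $\mathsf a(K)\le\eta/d$ once $K\ge d\,\mathsf{Cr}/\eta$. Taking $\theta=\eta/(8d(A+1))$, it gives the same once $K\ge2d(A+1)F/\eta$, which is $(d(A+1)/\epsilon)^{O(D)}$. ∎

**Remark on deterministic predictions.** By Lemma 7, the worst-case risk of $\mathbf 1[G>\theta]$ is at most the probability, in any training environment, of
$$\{Y=1,\ G(X)\le\theta+6\eta\}\cup\{Y=0,\ G(X)>\theta-6\eta\}.$$
The average of this probability over $\theta\in[0,1]$ is at most $R^*+14\eta$. Choosing $\theta$ on $O(\epsilon^{-2}\log(1/\delta))$ held-out examples gives a deterministic classifier with worst-case risk at most $R^*+2\epsilon$.

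### A.6 Proof of Theorem 2: lower bounds

**Part 1.** Take $V_{\sf spu}=\{0\}$. By affine closure, any finite shattered set can be scaled into the unit ball. Give it the uniform distribution and uniformly random labels. If $n$ is at most half its size, the expected risk of any learner is at least $1/4$. Guarantee (1) would make it at most $15/64$.

For the other parts we construct two problems with $R^*=0$ and two properties. Their $n$-sample laws are within total variation $\frac12$, and the worst-case risks of any predictor on the two problems sum to at least $\frac12$. By the first property, a learner satisfying (1) would succeed on both problems for some sample. By the second, this is impossible. Below, $e_1,e_2$ are coordinate vectors and $V_{\sf inv}=\{x:x_2=0\}$.

**Part 2.** Take a pattern of length $K$ as in Definition 2. By affine closure, some $h\in\mathcal H$ has $h(je_1/K)=y$ and $h((j+u)e_1/K)=1-y$ for $j=1,\dots,K$.

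Let $\omega=\pi/(K+1)$, and let $\Pr(I=j)\propto\sin^2(j\omega)$ on $\{1,\dots,K\}$. Let $V$ and $w$ be fair bits, with $I,V,w$ independent. In problem $\sigma\in\{0,1\}$, set
$$Z=\frac{I+uV}Ke_1,\qquad Y=y\oplus V,\qquad W=w\Big(e_2+\frac\sigma Ke_1\Big).$$
Both are $(2,1)$-problems with $R^*=0$.

The observation is the same function of $(I+\sigma w,V,w)$ in both. The Hellinger affinity of $I$ and $I+1$ is $\cos\omega$, because
$$\sum_{j=1}^K\sin(j\omega)\sin((j+1)\omega)=\cos\omega\sum_{j=1}^K\sin^2(j\omega).$$
So the $n$-sample laws are within $\sqrt{1-\cos^{2n}\omega}\le\omega\sqrt n$ in total variation. This is below $\frac12$ when $n\le K^2/40$.

At test time, set $w=u$. The class $V=1$ of problem $0$ and the class $V=0$ of problem $1$ then have the same input law, that of $(I+u)e_1/K+ue_2$. Their labels are opposite, and each has probability $\frac12$. The two risks thus sum to at least $\frac12$.

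**Part 3.** Let $t=4/r\le\frac18$ and $\lambda=\ln(1/\rho)/t$. Take independent $Y,w,g$, where $Y$ is a fair bit, $w$ is uniform on $[0,1]$, and $g$ has density proportional to $e^{-\lambda|g|}$ on $[-\frac12,\frac12]$. Put $X=(2Y+g)e_1+we_2$.

Problem $0$ has this law, with $W=we_2$. Problem $1$ has this law conditioned on $|g-tw|\le\frac12-t$, with
$$W=w(e_2+te_1),\qquad Z=(2Y+g-tw)e_1.$$
In problem $1$, the pair $(z,w)=(g-tw,w)$ has density proportional to $e^{-\lambda|z+tw|}$ on a rectangle. The conditional density of $w$ given $Z$ is therefore at least $e^{-\lambda t}=\rho$. Both problems satisfy Assumption 2(b) with $\nu^*$ uniform on a segment, which is smooth. In both, $Y=\mathbf 1[Z_1\ge1]$.

The conditioning event fails only if $|g|>\frac14$. This has probability at most $e^{-\lambda/4}=\rho^{r/16}$. So the $n$-sample laws are within $\frac12$ when $n\le\frac12\rho^{-r/16}$.

Draw $z_0$ from the law of $Z_1$ given $Y=1$ in problem $0$. Independently, draw $z_1$ from the law of $Z_1$ given $Y=0$ in problem $1$. With $w=(z_0-z_1)/t\in[0,3r/4]$,
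$$z_0e_1+we_2=z_1e_1+w(e_2+te_1).$$
Both spurious parts have norm at most $r$. This random point is thus a valid test input for class $1$ in problem $0$, and for class $0$ in problem $1$. The two worst-case risks sum to at least $\frac12$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Theorem 3 gives sufficiency, and parts 1 and 2 of Theorem 2 give necessity.

For the last claim, take the class of functions $\mathbf 1[\ell(x)\in\mathbb Q]$ with $\ell$ affine. Its aliasing number is infinite, as we see by taking $\ell(x)=x_1$, $b=e_1$ and irrational $u$.

To bound its VC dimension, fix $n$ points and lift them to $\mathbb R^{d+1}$, so that $\ell$ is linear. Let $\mathcal I=\{i:\ell(x_i)\in\mathbb Q\}$, and let $\mathcal B\subseteq\mathcal I$ index a basis of the real span of $\{x_i:i\in\mathcal I\}$. For each $x_i=\sum_{j\in\mathcal B}\theta_{ij}x_j$ in that span, define the rational subspace
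$$\mathcal U_i=\Big\{c\in\mathbb Q^{\mathcal B}:\sum_j\theta_{ij}c_j\in\mathbb Q\Big\}.$$
Such an $i$ lies in $\mathcal I$ exactly when $\mathcal U_i$ contains $(\ell(x_j))_{j\in\mathcal B}$. This holds exactly when $\mathcal U_i\supseteq\bigcap_{k\in\mathcal I}\mathcal U_k$. By dimension, at most $d+1$ indices suffice to form this intersection. So $\mathcal I$ is determined by two sets of at most $d+1$ indices. There are at most $(n+1)^{2d+2}$ patterns, and the VC dimension is finite. ∎

**Proof of Corollary 1.** The VC dimension is polynomial in $d,U,L$ (Bartlett et al., 2019). Along a line, each layer multiplies the number of linear pieces by at most $U+1$, so $\mathsf{Cr}\le(U+1)^L$. Theorem 3 gives both upper bounds.

For the lower bound we use the sawtooth construction of Telgarsky (2016). One layer of $U$ units computes the piecewise linear map of $[0,1]$ that sends $i/U$ to $i\bmod2$. Its $L$-fold composition sends $i/U^L$ to $i\bmod2$. Thresholding at $\frac12$ gives $\mathsf{Al}\ge U^L/2$, and Theorem 2 applies. ∎

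### A.8 Proof of Theorem 4: reduction to the training support

Suppose goal 2 is achievable. Consider the test environment with $(Z,W)\sim\bar{\mathbb P}$ and label noise independent of $(Z,W)$. The risk of $G$ there is $q+(1-2q)\,\mathbb E|G(X)-h^*(Z)|$. Rounding $G$ at $\frac12$ achieves goal 1 with error at most $2\epsilon/(1-2q)$.

Suppose goal 1 is achievable. The law $\bar{\mathbb P}$ with the clean label $h^*(Z)$ is an $(r,\rho)$-problem with one environment and $R^*=0$. Let $\alpha$ be the parameter of Section A.1 for this problem at accuracy $\epsilon/r$. Obtain $\hat h$ with error at most $\alpha/4$. Pool $n$ fresh inputs from each training environment, and label them with $\hat h$.

For large $n$, uniformly over $\mathcal M$, two events hold with high probability. By F1, the empirical losses with clean labels are all within $\alpha/2$ of their expectations. By Hoeffding's inequality, at most an $\alpha/2$ fraction of the labels are wrong. With one environment, $J$ is just the expected loss, so (4) holds for the sample labelled by $\hat h$.

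The proof of Theorem 3 now gives a predictor with $\mathbb E|G(Z+W)-h^*(Z)|\le\epsilon/r$, for $Z\sim\bar{\mathbb P}$ and every conditional law of $W\in V_{\sf spu}$ with $\|W\|\le r$. In a test environment, the density ratio of $Z$ is at most $r$, so this expectation is at most $\epsilon$. Finally, $|G(X)-Y|\le|G(X)-h^*(Z)|+|h^*(Z)-Y|$, so the risk is at most $q+\epsilon$. ∎

### A.9 Related works

**Bottlenecks and spurious features.** The model, the split into fully and partially informative features, and the idea of pairing invariance with compression are due to Ahuja et al. (2021). Deng and Jia (2022) weaken their overlap assumption for linear classifiers, exhibit failures under other spurious mechanisms, and repair these with counterfactual supervision. Achille and Soatto (2018) relate minimality to nuisance invariance under the training distribution. Mousavi-Hosseini et al. (2023) and Tsikouras et al. (2025) show that weight decay removes irrelevant Gaussian directions from a network's first layer. Unlike ours, their guarantees come with efficient algorithms. Kong et al. (2024) allow nonlinear mixing, and require either sparse influence of the shifted variable or a shift that is small relative to the class separation.

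**Learning theory under shift.** VC classes are robustly learnable when the perturbation set is known (Montasser et al., 2019; Hanneke and Shaeiri, 2026). Montasser et al. (2021) replace that knowledge by interaction with an attacker. Montasser et al. (2024) optimize over a given family of transformations, or over as many of its members as possible. Aaronson et al. (2026) prove transfer for sparse hypotheses when training and test distributions agree on the features used by the target and by the hypothesis. Dwork et al. (2025) characterize the number of randomly sampled domains needed to generalize to most domains. In our setting the perturbations are unknown, no attack is observed, and the guarantee is worst-case.

**Tools.** Averaging a classifier over noise is randomized smoothing (Cohen et al., 2019); here the noise is learned. Step 3 uses the barycentric spanners of Awerbuch and Kleinberg (2008). Lemma 5 is a Turán-type inequality, and its use of a multiple of the characteristic polynomial with small coefficients follows Chen et al. (2016). Obtaining almost-periods from Haussler's bound, as in Lemma 8, follows Alon et al. (2019).
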